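\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Counting extrema of elementary symmetric functions]
{A Note on the Number of Local Extrema of Linear Combinations of
Elementary Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kova\v{c}ec, Kuhlmann and Riener showed that a linear combination of
elementary symmetric polynomials of degree at least two has at most one local
extremum on a hyperplane $E_1=\gamma$. We prescribe $E_1,\dots,E_k$ and
characterize the local extrema of a combination of degree $d>k$. We then prove
that their largest possible number, up to permutations, has the exact order
$n^{\min(k,d-k)-1}$ in the number $n$ of variables. For $k=3$ and
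$d\to\infty$ we also find the leading constant.
\end{abstract}
\maketitle

\noindent Let $E_0,\dots,E_n$ be the elementary symmetric polynomials in
$x=(x_1,\dots,x_n)$, and let $1\le k<d\le n$ be integers. We study a real
linear combination $\phi$ of degree $d$ on a Vandermonde variety $V$:
\[
\phi=\sum_{j=0}^d c_jE_j,\quad c_d\neq0,\qquad
V=\{x\in\R^n: E_1(x)=\gamma_1,\dots,E_k(x)=\gamma_k\}.
\]
Local extrema of $\phi:V\to\R$ are not assumed to be strict, and in counting
them we identify points that differ by a permutation. Write $N(n,k,d)$ for the
supremum of their number over all such $\phi$ and $V$.

The case $k=1$ was studied by Keilson \cite{keil}, Eberlein \cite{eberl} and
Foregger \cite{for}. Kova\v{c}ec, Kuhlmann and Riener \cite[Theorem 1]{kkr}
proved that in this case no point other than
$\frac{\gamma_1}{n}(1,\dots,1)$ can be a local extremum. They added that for
general $k$ a local extremum has at most $k$ distinct components
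\cite[Theorem 3]{kkr}. Riener and Schabert \cite[Theorems 2.8 and 2.14]{rs}
extended this to the local extreme points of sets given by $k$ arbitrary linear
equations in the $E_j$, and bounded the number of these points in the generic
case. On $V$ the best bound known to us is due to Lien and Schabert
\cite[Corollary 3.16 and Remark 3.17]{ls}. For $k\ge2$ they bound the number of
points with at most $k$ distinct components by the number of facets of the
cyclic $(n-k)$-polytope with $n-1$ vertices. For fixed $k$ this gives
\begin{equation}\label{eq:ls}
N(n,k,d)\le \Bigl(\frac{2^{2-k}}{(k-1)!}+o(1)\Bigr)\,n^{k-1}.
\end{equation}
This counts all the candidates, whichever of them are extrema of a given
$\phi$. When $d=k+1$ at most two of them are, by work of Arnold \cite{arn},
Givental \cite{giv}, Kostov \cite{kos} and Meguerditchian \cite{meg}.

Theorem \ref{main} below decides which candidates are local extrema and finds
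the order of $N(n,k,d)$ for all $k$ and $d$. It lowers the exponent in
\eqref{eq:ls} to $d-k-1$ when $d<2k$, and it shows that the exponent is optimal
from $d=2k$ on. Theorem \ref{small} shows that for $k=3$ and large $d$ even the
constant in \eqref{eq:ls} is optimal. As in \cite{kkr,rien} we work with
\emph{hyperbolic} polynomials, that is, real univariate polynomials all of
whose roots are real. The upper bound comes from combining a parity condition
on the multiplicities of a local extremum with an alternation property of any
two points of $V$.

\begin{theorem}\label{main}
Put $e=\min(k,d-k)-1$.
\begin{enumerate}
\item[(i)] A point $a\in V$ is a local minimum of $\phi:V\to\R$ if and only if
it has at most $k$ distinct components and, for some reals
$\lambda_1,\dots,\lambda_k$, the polynomial
$\psi=\phi-\sum_{j=1}^k\lambda_jE_j$ satisfies
\begin{equation}\label{eq:crit}
\nabla\psi(a)=0,\qquad \partial_l\partial_{l'}\psi(a)<0\quad
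\text{whenever } l\ne l' \text{ and } a_l=a_{l'}.
\end{equation}
Every local extremum is strict, and at most $d/2$ values occur more than once
among its components.
\item[(ii)] $N(n,k,d)\le 2\binom{n-1}{e}$. The factor $2$ can be omitted if $e$
is odd or $d\ge2k$.
\item[(iii)] There is $\theta_e>0$, depending only on $e$, such that some
$\phi$ has at least $\theta_e(n-k)^e$ local minima on some $V$.
\end{enumerate}
In particular $N(n,k,d)=\Theta(n^{\min(k,d-k)-1})$ for fixed $k$ and $d$.
\end{theorem}

Three lemmas prepare the proof. Put $\mu_j(x)=\frac1n\sum_l x_l^j$. By Newton's
identities, prescribing $E_1,\dots,E_k$ is the same as prescribing
$\mu_1,\dots,\mu_k$. The \emph{cut set} $C(a)$ of $a\in\R^n$ consists of those
$j\in\{1,\dots,n-1\}$ for which the $j$-th smallest component of $a$ is less
than the $(j+1)$-st smallest. The first lemma rests on a sign change argument
that is classical in the theory of moments; see \cite{ks}.

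\begin{lemma}\label{cuts}
Let $a,b\in V$ not be permutations of each other. After possibly interchanging
$a$ and $b$, there are $j_1<\dots<j_k$ with $j_l\in C(a)$ for odd $l$ and
$j_l\in C(b)$ for even $l$.
\end{lemma}

\begin{proof}
Arrange both vectors in nondecreasing order. Suppose that the sequence
$a_i-b_i$, with zeros discarded, has only $\nu\le k-1$ sign changes. Its terms
then form $\nu+1$ consecutive groups of constant sign. If $i<i'$ and the signs
at $i$ and $i'$ are opposite, then $\max(a_i,b_i)\le\min(a_{i'},b_{i'})$. So
there are points $z_1<\dots<z_\nu$ that separate the intervals between $a_i$
and $b_i$ of each group from those of the next. For one of the polynomials
$Q=\pm\prod_l(t-z_l)$ we have $\int_{b_i}^{a_i}Q>0$ whenever $a_i\ne b_i$. But
$\sum_i\int_{b_i}^{a_i}Q=0$, since $\mu_j(a)=\mu_j(b)$ for $j\le k$. This is a
contradiction.

Hence $a_i-b_i$ is nonzero and alternates in sign along some indices
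$i_0<\dots<i_k$, and we may assume that it is negative at $i_0$. For odd $l$ we
get $a_{i_{l-1}}<b_{i_{l-1}}\le b_{i_l}<a_{i_l}$, so $C(a)$ has an element
$j_l$ with $i_{l-1}\le j_l<i_l$. For even $l$ the same holds for $C(b)$.
\end{proof}

In particular, a point of $V$ with at most $k$ distinct components is
determined up to permutation by its cut set (compare \cite[Lemma 2.4]{lien}).
So $V$ contains only finitely many such points.

For $a\in\R^n$ let $\xi_1<\dots<\xi_s$ be the distinct components,
$m_1,\dots,m_s$ their multiplicities, and $M=\{i:m_i\ge2\}$. Write
$f=f_a=\prod_l(t-a_l)$ and $p=\prod_i(t-\xi_i)$. For $\alpha\in\R^s$ and
$\beta\in\R^M$ define the polynomial
\[
g_{\alpha,\beta}=\sum_{i=1}^s\alpha_i\frac{f}{t-\xi_i}
-\sum_{i\in M}\beta_i\frac{f}{(t-\xi_i)^2}.
\]
It vanishes only for $(\alpha,\beta)=0$. Inequalities between vectors are meant
componentwise.

\begin{lemma}\label{cone}
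{\rm a.} If $\beta\ge0$, then $f+\ve g_{\alpha,\beta}$ is hyperbolic for all
small $\ve>0$.

{\rm b.} Let $f_\nu\neq f$ be monic hyperbolic polynomials of degree $n$ with
$\delta_\nu=\|f_\nu-f\|\to0$ and $(f_\nu-f)/\delta_\nu\to g$. Then
$g=g_{\alpha,\beta}$ with $\beta\ge0$.
\end{lemma}

\begin{proof}
a. Let $o_i\in\{0,1,2\}$ be the order of the pole of $\rho=g_{\alpha,\beta}/f$
at $\xi_i$. Choose disjoint closed intervals centred at the $\xi_i$. For small
$\ve>0$ the function $1+\ve\rho$ is positive at their endpoints. Since
$\beta\ge0$, it tends to $-\infty$ on exactly $o_i$ of the two sides of
$\xi_i$, so it has at least $o_i$ zeros in the $i$-th interval. The polynomial
$f(1+\ve\rho)$ vanishes at these zeros, and to order $m_i-o_i$ at $\xi_i$. This
accounts for $n$ real roots.

b. Consider the product map on $s$-tuples of monic polynomials of degrees
$m_1,\dots,m_s$. Its differential at $((t-\xi_i)^{m_i})_i$ is
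$(v_i)_i\mapsto f\sum_i v_i/(t-\xi_i)^{m_i}$, which is invertible by partial
fractions. Let $(v_i)_i$ be the preimage of $g$. By the inverse function
theorem, for large $\nu$ the polynomial $f_\nu$ is a product of factors
\[
(t-\xi_i)^{m_i}+\delta_\nu v_i+o(\delta_\nu).
\]
Each factor is hyperbolic. Write the roots of the $i$-th one as
$\xi_i+y_1,\dots,\xi_i+y_{m_i}$, so that its coefficient at $(t-\xi_i)^{m_i-j}$
is $(-1)^jE_j(y)$. Then $E_j(y)=O(\delta_\nu)$ for $j\ge1$, and
$\|y\|^2=E_1(y)^2-2E_2(y)=O(\delta_\nu)$. It follows that
$E_j(y)=O(\delta_\nu^{3/2})$ for $j\ge3$ and that
$E_2(y)\le\frac12E_1(y)^2=O(\delta_\nu^2)$. Hence
$v_i=\alpha_i(t-\xi_i)^{m_i-1}-\beta_i(t-\xi_i)^{m_i-2}$ with $\beta_i\ge0$,
the second term being absent if $m_i=1$.
\end{proof}

The last lemma is the usual second order test, in a form that does not involve
$n$. Let $\Phi$ be a smooth function of finitely many variables $\mu_j$. Given
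$\xi_1<\dots<\xi_k$ and positive weights $w_1,\dots,w_k$ of sum $1$, put
$F(t)=\sum_j\frac{\partial\Phi}{\partial\mu_j}t^j$, with the derivatives taken
at $\mu_j=\sum_iw_i\xi_i^j$. Let $\sigma$ be the polynomial of degree less than
$k$ that agrees with $F'$ at $\xi_1,\dots,\xi_k$. We consider the condition
\begin{equation}\label{eq:test}
F''(\xi_i)>\sigma'(\xi_i),\qquad i=1,\dots,k.
\end{equation}
Both sides depend continuously on $w$, $\xi$ and the gradient of $\Phi$.

\begin{lemma}\label{test}
Let $a\in V$ have exactly $k$ distinct components. Then every neighborhood of
$a$ in $V$ contains a point with $n$ distinct components. If \eqref{eq:test}
holds for $w_i=m_i/n$, then $a$ is a strict local minimum of $\Phi(\mu(x))$ on
$V$.
\end{lemma}

\begin{proof}
The gradients of $\mu_1,\dots,\mu_k$ at $a$ span the space of vectors that are
constant on each block $\{l:a_l=\xi_i\}$. So $V$ is smooth at $a$, and its
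tangent vectors are the $v$ with sum zero on each block. Choose one whose
entries within each block are distinct. A curve in $V$ with this tangent proves
the first claim.

Let $\hat\sigma$ be a primitive of $\sigma$. On $V$ the function
$n\Phi(\mu(x))$ differs by a constant from
$n\Phi(\mu(x))-\sum_l\hat\sigma(x_l)$, whose gradient vanishes at $a$. The
differential of every $\mu_j$ at $a$ annihilates the tangent vectors. So the
Hessian of the latter function takes the value
$\sum_l(F''(a_l)-\sigma'(a_l))v_l^2>0$ on each tangent vector $v\neq0$.
\end{proof}

We shall also use an observation from \cite{rien}. A symmetric polynomial of
degree $d\le 2k+1$ agrees on $V$ with a linear combination of $E_0,\dots,E_d$.
Indeed, when it is expressed in the $E_j$, no monomial contains two factors of
index greater than $k$.

\begin{proof}[Proof of Theorem \ref{main}]
To a linear combination $\chi=\sum_j\chi_jE_j$ attach the linear form $L_\chi$
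on polynomials of degree at most $n$ given by $L_\chi(t^{n-j})=(-1)^j\chi_j$.
Then $\chi(x)=L_\chi(f_x)$, and for $l\ne l'$
\begin{equation}\label{eq:der}
\partial_l\chi(a)=-L_\chi\Bigl(\frac{f_a}{t-a_l}\Bigr),\qquad
\partial_l\partial_{l'}\chi(a)=L_\chi\Bigl(\frac{f_a}{(t-a_l)(t-a_{l'})}\Bigr).
\end{equation}
Write $L=L_\phi$, and let $P$ be the space of real polynomials of degree less
than $n-k$. Fix $a\in V$. Roots depend continuously on coefficients, so
$x\mapsto f_x$ is a homeomorphism from $V$ modulo permutations onto the set of
hyperbolic polynomials in $f_a+P$. We may therefore look for the local extrema
of $L$ on this set. Statements about maxima follow from those about minima on
replacing $\phi$ by $-\phi$.

\smallskip
(i) We first recall the argument of \cite{kkr} for the bound $s\le k$. Take a
local minimum for which $s$ is largest, and suppose $s>k$. If $\deg u<s-k$,
then $uf/p\in P$, and $(p\pm\ve u)f/p$ is hyperbolic for small $\ve$. Hence
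$L(uf/p)=0$. For $s=n$ this fails with $u=t^{n-d}$. For $s<n$ it shows that
$(p+\ve)f/p$ is again a local minimum for small $\ve>0$, and this polynomial
has more than $s$ distinct roots. So $s\le k$ for all local minima.

By Lemma \ref{cuts} there are thus only finitely many local minima. They are
strict, since the points near a local minimum at which $\phi$ takes the same
value are local minima too.

Now let $a\in V$ have $s\le k$, and let
$K=\{(\alpha,\beta):g_{\alpha,\beta}\in P\}$. We claim that $a$ is a local
minimum if and only if
\begin{equation}\label{eq:pos}
L(g_{\alpha,\beta})>0\quad\text{for all nonzero }(\alpha,\beta)\in K
\text{ with }\beta\ge0.
\end{equation}
Necessity follows from strictness and Lemma \ref{cone}a. If $a$ is not a local
minimum, there are hyperbolic $f_\nu\in f+P$ tending to $f$ with
$L(f_\nu)<L(f)$. Lemma \ref{cone}b, applied to a subsequence, then contradicts
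\eqref{eq:pos}.

By \eqref{eq:der}, condition \eqref{eq:crit} says that there is
$\omega\in\R^M$ with positive entries such that
\begin{equation}\label{eq:dual}
L_\psi(g_{\alpha,\beta})=\omega\cdot\beta\quad\text{for all }\alpha,\beta.
\end{equation}
Each $g_{\alpha,0}$ is divisible by $f/p$, whose degree is $n-s\ge n-k$. So
every nonzero element of $K$ has $\beta\ne0$. As $L_\psi=L$ on $P$, we see that
\eqref{eq:dual} implies \eqref{eq:pos}.

For the converse we use Stiemke's theorem \cite[Section 7.8]{sch}: a subspace
of $\R^m$ that contains no nonzero nonnegative vector is orthogonal to a vector
with positive entries. By \eqref{eq:pos} it applies to
$\{(\beta,-L(g_{\alpha,\beta})):(\alpha,\beta)\in K\}$, and we may scale the
positive vector to have the form $(\omega,1)$. Then the linear form
$L(g_{\alpha,\beta})-\omega\cdot\beta$ vanishes on $K$. Since $K$ is the common
kernel of the forms $L_{E_j}(g_{\alpha,\beta})$, $1\le j\le k$, it is a linear
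combination of them. This gives \eqref{eq:dual} and proves the criterion.

For a local minimum $a$, with $\psi$ as in \eqref{eq:crit}, consider
\[
\Lambda(y)=L_\psi\Bigl(\frac{f(t)-f(y)}{t-y}\Bigr),
\]
where $L_\psi$ acts on the variable $t$. The coefficient of $y^j$ in the
quotient is monic of degree $n-1-j$ in $t$. The form $L_\psi$ annihilates the
polynomials of degree less than $n-d$, but not $t^{n-d}$. So $\Lambda$ has
degree $d-1$. By \eqref{eq:der} and \eqref{eq:crit},
\[
\Lambda(\xi_i)=0\quad(1\le i\le s),\qquad
\Lambda'(\xi_i)=L_\psi\Bigl(\frac{f}{(t-\xi_i)^2}\Bigr)<0\quad(i\in M).
\]
Hence, counting with multiplicities, we have the following.
\begin{equation}\label{eq:odd}
\begin{gathered}
\text{Strictly between two consecutive repeated values of $a$,}\\
\text{the polynomial $\Lambda$ has an odd number of zeros.}
\end{gathered}
\end{equation}
In particular $2|M|-1\le d-1$, which completes (i).

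\smallskip
(ii) A \emph{run} of a subset of $\{1,\dots,n-1\}$ is a maximal set of
consecutive integers in it. A run is \emph{inner} if it contains neither $1$
nor $n-1$, and \emph{odd} if it has an odd number of elements. Let $a$ be a
local extremum. An inner run of $C(a)$ of length $r$ corresponds to two
consecutive repeated values of $a$ with $r-1$ simple values between them. If
$r$ is odd, \eqref{eq:odd} shows that the polynomial $\Lambda/p$ has a zero
strictly between these repeated values. So $C(a)$ has at most $d-1-s$ odd inner
runs.

We enlarge $C(a)$, which has $s-1$ elements, in $k-s$ steps. If the current set
has an odd inner run, we add the integer following that run. Whether or not two
runs merge, this lowers the number of odd inner runs by one. Otherwise we add
the least positive integer not yet present, which creates no inner run. We
arrive at a set $C^+(a)\supseteq C(a)$ with $k-1$ elements and at most $d-k-1$
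odd inner runs. By Lemma \ref{cuts}, different local extrema have different
sets $C^+$. This settles the case $d\ge2k$, where $e=k-1$.

Let $d<2k$, so that $e=d-k-1\le k-2$ and $n\ge3$. As in Gale's evenness
condition \cite{gale}, we partition $C^+(a)$ into singletons and pairs
$\{j,j+1\}$. Split each even run into pairs, and each odd run into pairs and
one singleton. Take this singleton to be $1$ or $n-1$ if the run is not inner.
Let $S_a$ be the set of singletons and $J_a=S_a\setminus\{1,n-1\}$, so that
$|J_a|\le e$. As long as $|J_a|\le e-2$, we have $|S_a|\le e<k-1$, so a pair is
left, and we break one pair into two singletons. In the end
\[
|J_a|\in\{e-1,e\},\qquad |S_a|+2\ell_a=k-1,
\]
where $\ell_a$ is the number of remaining pairs.

Suppose that two different local extrema $a,b$ have $J_a=J_b=J$, and take
$j_1<\dots<j_k$ from Lemma \ref{cuts}. The $j_l$ with odd $l$ differ from one
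another by at least $2$. So at most $\ell_a$ of them lie in pairs of $a$, and
the others lie in $S_a$. The same holds for $b$ and even $l$. Therefore
\[
k\le |S_a\cup S_b|+\ell_a+\ell_b=k-1+\tfrac12|S_a\triangle S_b|\le k.
\]
Thus $S_a\triangle S_b=\{1,n-1\}$. This cannot hold for every two out of three
sets, so at most two local extrema share a given $J$. Counting the subsets $J$
of $\{2,\dots,n-2\}$ gives
\[
N(n,k,d)\le 2\binom{n-3}{e}+2\binom{n-3}{e-1}\le2\binom{n-1}{e}.
\]

Equality in the estimate for $k$ also forces each element of $S_a\cup S_b$ to
be some $j_l$, lying in $S_a$ if $l$ is odd and in $S_b$ if $l$ is even. So
$j_1=1\in S_a$ and $j_k=n-1$, and $n-1\in S_a$ exactly when $k$ is odd. Then
$|S_a\setminus J|\equiv k-1\equiv|S_a|\pmod2$, and $|J|$ is even. A set $J$ of
odd size therefore belongs to at most one local extremum. For odd $e$ this gives
$N(n,k,d)\le\binom{n-3}{e}+2\binom{n-3}{e-1}\le\binom{n-1}{e}$.

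\smallskip
(iii) Put $\kappa=e+1$ and $n'=n-k+\kappa$, and note that $n'\ge2\kappa$. We
first treat $\kappa$ equations and degree $2\kappa$ in $n'$ variables. Let
\[
F(t)=\prod_{i=1}^{\kappa}(t-i)^2,\qquad
V'=\Bigl\{x\in\R^{n'}:\mu_j(x)=\frac1\kappa\sum_{i=1}^\kappa i^j,\
1\le j\le\kappa\Bigr\}.
\]
On $V'$ the function $\frac1{n'}\sum_lF(x_l)$ agrees with a linear combination
$\phi'$ of $E_0,\dots,E_{2\kappa}$. By Newton's identities the coefficient of
$E_{2\kappa}$ is $-2\kappa/n'\ne0$. Consider the equations
\[
\sum_{i=1}^\kappa w_i\xi_i^j=\frac1\kappa\sum_{i=1}^\kappa i^j,
\qquad 1\le j\le\kappa.
\]
They hold for $w_i=1/\kappa$ and $\xi_i=i$. There the Jacobian with respect to
$\xi$ is a nonzero multiple of a Vandermonde determinant. Moreover
\eqref{eq:test} holds there, because $\sigma=0$ and $F''(i)>0$. By the implicit
function theorem, $(1/\kappa,\dots,1/\kappa)$ has a neighborhood $U$ in the
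hyperplane $\sum w_i=1$, depending only on $\kappa$, on which the equations
have a solution $\xi_1(w)<\dots<\xi_\kappa(w)$ satisfying \eqref{eq:test}.

By Lemma \ref{test}, every vector $m$ of positive integers with $m/n'\in U$ is
the multiplicity vector of a strict local minimum of $\phi'$ on $V'$. For a
suitable $\theta_e>0$ there are at least $\theta_e(n')^e\ge\theta_e(n-k)^e$
such vectors. This holds for all $n'$ if $e=0$, and for $n'$ beyond a bound
depending on $e$ otherwise. In the remaining cases $k\ge2$, so every nonempty
$V$ is compact and carries a minimum, and (iii) follows on decreasing
$\theta_e$.

If $d\ge2k$, then $\kappa=k$ and $n'=n$. We take $V=V'$ and $\phi=\phi'$,
adding a small multiple of $E_d$ if $d>2k$. After a small enough perturbation
there is still a local minimum close to each of the finitely many strict ones.

If $d<2k$, we add $r=k-\kappa=n-n'$ large components. We have $n'-\kappa=n-k$
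and $n'-2\kappa=n-d$. So the space $P$ belonging to $V'$ is the same as before,
and $L'=L_{\phi'}$ annihilates the polynomials of degree less than $n-d$ but
not $t^{n-d}$. Fix $a'\in V'$, and for $\delta\ge0$ put
\[
h_\delta=f_{a'}\prod_{i=1}^r(1-i\delta t),\qquad
X_\delta=\{g\in P: h_\delta+g\text{ is hyperbolic}\}.
\]
For $\delta>0$ the polynomial $h_\delta$ has degree $n$. Dividing $h_\delta+g$
by its leading coefficient identifies $X_\delta$ with some $V\subset\R^n$
modulo permutations, and $L'$ with some $\phi$ of degree $d$. We need two
facts.

First, by Hurwitz's theorem, a limit of points of $X_\delta$ as $\delta\to0$
lies in $X_0$. Second, if $g\in P$ and $h_0+g$ has $n'$ distinct real roots,
then $g\in X_\delta$ for small $\delta$. Indeed $h_\delta+g$ has $n'$ real
roots close to those of $h_0+g$. It has $r$ further real roots of size about
$1/(i\delta)$, because
\[
\delta^{n'}(h_\delta+g)(t/\delta)\longrightarrow t^{n'}\prod_{i=1}^r(1-it).
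\]

Surround the strict local minima of $L'$ on $X_0$ found above by small disjoint
closed balls in $P$, and let $\Omega$ be one of these balls. By the first claim
of Lemma \ref{test}, there is $g_1\in X_0$ close to its centre such that
$h_0+g_1$ has $n'$ distinct roots and $L'>L'(g_1)$ on the compact set
$X_0\cap\partial\Omega$. By the two facts, for small $\delta>0$ we have
$g_1\in X_\delta$ and $L'>L'(g_1)$ on $X_\delta\cap\partial\Omega$. So the
minimum of $L'$ on the compact set $X_\delta\cap\Omega$ is attained in the
interior of $\Omega$. For small $\delta>0$, each ball thus contains a local
minimum of $L'$ on $X_\delta$.
\end{proof}

For $k=1$, part (i) contains \cite[Theorem 1]{kkr} and adds that the symmetric
point is a local extremum exactly when $\partial_1\partial_2\phi$ does not
vanish there. For $d=k+1$, part (ii) recovers the bound of two local extrema
mentioned at the start. For $k=2$ and $k=3$ we can be more precise about the
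constants.

\begin{theorem}\label{small}
For $n\ge3$ we have $N(n,2,n)=n-1$. For $k=3$ we have $N(n,3,d)\le(n-1)^2/4$,
and for every $\ve>0$ there is $d_0$ such that, whenever $n\ge d\ge d_0$, some
$\phi$ of degree $d$ has at least $(\frac14-\ve)n^2$ local minima on some $V$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $N(n,2,n)\le n-1$. For $1\le m\le n-1$, the compact
set $\{\mu_1=0,\ \mu_2=1\}$ meets the open orthant in which just the first $m$
components are negative. There $|E_n|$ attains a positive maximum. So $E_n$ has
at least $n-1$ local extrema.

Let $k=3$. The upper bound is a case of the one in \cite{ls}, and it also
follows from Lemma \ref{cuts}. If we write $C^+(a)=\{u_a<v_a\}$, the lemma
shows that the open intervals $(u_a,v_a)$ intersect pairwise. So $u=\max_au_a$
is less than every $v_a$, and there are at most $u(n-1-u)\le(n-1)^2/4$ local
extrema.

For the lower bound take $V=\{\mu_1=\mu_3=0,\ \mu_2=1\}$ and fix a small
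$\eta>0$. Let $Y$ be the compact set of all $(w,\xi)$ such that
\[
w_1,w_3\in[\eta,\tfrac12-\eta],\qquad w_2=1-w_1-w_3,\qquad
\xi_1\le\xi_2\le\xi_3,
\]
and the moments $\mu_j=\sum_iw_i\xi_i^j$ satisfy $\mu_1=\mu_3=0$, $\mu_2=1$.
Given only $\mu_1=0$ and $\mu_2=1$, we have $\mu_3>0$ if $\xi_1=\xi_2$ and
$\mu_3<0$ if $\xi_2=\xi_3$, because $w_1,w_3<\frac12$. So the $\xi_i$ are
distinct on $Y$, and consequently $\mu_4>1$ on $Y$. Every $w$ in the stated
range occurs in $Y$: normalize $(0,\tau,1)$ to mean $0$ and variance $1$, let
$\tau$ run from $0$ to $1$, and use the intermediate value theorem.

For a function $W$ of one variable put
\[
\Phi_W=W(\mu_4)(\mu_6-\mu_4^2)+\tfrac{12}{25}W'(\mu_4)\mu_5^2 .
\]
The choice $W_0(\mu_4)=(\mu_4-1)^{-25/12}$ gives
\[
\Phi_{W_0}=W_0(\mu_4)\,\Delta,\qquad
\Delta=\mu_6-\mu_4^2-\frac{\mu_5^2}{\mu_4-1}.
\]
At a point of $Y$ let $p=\prod_i(t-\xi_i)$. The equations
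$\sum_iw_i\xi_i^jp(\xi_i)=0$ for $j=0,1,2$ yield
\[
p=t^3+At^2-\mu_4t-A,\qquad A=-\mu_5/(\mu_4-1),
\]
and the equation for $j=3$ yields $\Delta=0$. The partial derivatives of
$\Delta$ with respect to $\mu_6,\mu_5,\mu_4$ are $1$, $2A$, $A^2-2\mu_4$. These
are the coefficients of $t^6,t^5,t^4$ in $p^2$. So the polynomial $F$ attached
to $\Phi_{W_0}$ equals $W_0(\mu_4)p^2$ up to terms of degree at most $3$, and
\[
F''(\xi_i)-\sigma'(\xi_i)=2W_0(\mu_4)\,p'(\xi_i)^2>0 .
\]
Thus \eqref{eq:test} holds on all of $Y$. By compactness it still holds for
$\Phi_W$ if $W$ is a polynomial close enough to $W_0$ in the $C^2$ norm on a
compact interval containing the values of $\mu_4$ on $Y$. Fix such a $W$.

It remains to approximate $\Phi_W$ by linear combinations of the $E_j$. Put
$u(z)=\sum_{j\ge4}\mu_jz^{j-4}/j$. On $V$ we have the identity of formal power
series
\[
\exp(-nz^4u(z))=\exp(nz^2/2)\prod_l(1-x_lz)=\exp(nz^2/2)\sum_j(-1)^jE_jz^j .
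\]
So the coefficient of $z^m$ on the left agrees on $V$ with a linear combination
of $E_0,\dots,E_m$. Writing $[z^m]$ for this coefficient, we have for $q\ge1$
and $j\in\{0,2\}$
\[
q!\,(-n)^{-q}\,[z^{4q+j}]\exp(-nz^4u(z))=[z^j]\,u(z)^q+O(1/n).
\]
The error is a polynomial in $\mu_4,\dots,\mu_{4q+j}$ of degree less than $q$
whose coefficients are $O(1/n)$. Now $[z^0]u^q=(\mu_4/4)^q$, and
\[
[z^2]u^q=W_q(\mu_4)\mu_6+\tfrac{12}{25}W_q'(\mu_4)\mu_5^2,\qquad
W_q(\mu_4)=\tfrac q6(\mu_4/4)^{q-1}.
\]
Hence $\Phi_W$ is a finite linear combination of the polynomials $[z^j]u^q$. So
there are an integer $d_1$ and polynomials $\Phi^{(n)}$ in
$\mu_4,\dots,\mu_{d_1}$ of bounded degree that converge coefficientwise to
$\Phi_W$ and agree on $V$ with linear combinations of $E_0,\dots,E_{d_1}$.

For large $n$, condition \eqref{eq:test} holds for $\Phi^{(n)}$ on all of $Y$.
By Lemma \ref{test}, each triple of integers $(m_1,m_2,m_3)$ of sum $n$ with
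$m_1/n,\,m_3/n\in[\eta,\frac12-\eta]$ then gives a strict local minimum. There
are $(\frac12-2\eta)^2n^2+O(n)$ such triples. Adding a small multiple of $E_d$,
with $d>d_1$, makes the degree exactly $d$ without lowering the number of local
minima. The claim follows on taking $\eta$ small and then $d_0$ large.
\end{proof}

The upper bound extends to all symmetric polynomials of moderate degree.

\begin{corollary}\label{sym}
Let $G$ be a symmetric polynomial of degree $d$, where $k<d\le\min(n,2k+1)$,
and assume that $G$ is not constant on $V$. Then the local extrema of
$G:V\to\R$ are strict, and there are at most $2\binom{n-1}{e}$ of them. For
$2\le k\le n-2$, the power sum $\sum_lx_l^{k+2}$ has at most $n-1$ local
extrema on $V$.
\end{corollary}

\begin{proof}
On $V$ the polynomial $G$ agrees with a linear combination of the $E_j$ of some
degree $d'\le d$. We have $d'>k$ because $G$ is not constant on $V$. Apply
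Theorem \ref{main}, noting that $\min(k,d'-k)-1\le e\le(n-2)/2$ and that the
binomial coefficients increase in this range. For the power sum, Newton's
identities give $d'=k+2$, so $e=1$ and the factor $2$ can be omitted.
\end{proof}

\begin{remark}
a. Theorem \ref{main}(i) needs no smoothness of $V$ at $a$. If $a$ has exactly
$k$ distinct components, the multipliers are unique and \eqref{eq:crit} is a
test of at most $k$ signs. If it has fewer, \eqref{eq:crit} is a system of
linear equations and inequalities in $\lambda$. The condition on the number of
distinct components cannot be dropped. For $k\le n-2$, the function $-E_n$
satisfies \eqref{eq:crit} with $\lambda=0$ at $(0,0,1,2,\dots,n-2)$, but this
point has $n-1>k$ distinct components and is not a local minimum.

b. Corollary \ref{sym} fails in degree $2k+2$. If $n\ge k+2$ and $a\in V$ has
$n$ distinct components, then $(E_{k+1}-E_{k+1}(a))^2$ has a continuum of
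minima on $V$.

c. For $d\ge2k\ge6$ the constant in \eqref{eq:ls} is smaller than the one in
Theorem \ref{main}(ii). In that range our contribution to the count is the
lower bound. We do not know whether \eqref{eq:ls} is asymptotically attained
for $k\ge4$ and large $d$, and we have not determined the leading constant of
$N(n,k,d)$ for general fixed $k$ and $d$.
\end{remark}

\end{document}
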